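# EFFICIENT DIMENSION REDUCTION BASED ON CORRECTED CANONICAL CORRELATION, WITH A SHARP LIMIT ON THE NUMBER OF VARIABLES

Claude

*Autonomous unpublished manuscript*

Zhou and He [*Ann. Statist.* **36** (2008) 1649–1668] estimated sparse canonical directions without missing an active variable and with the limiting distribution of a canonical correlation (CANCOR) estimate. Later work took the oracle estimate, computed from the active variables alone, as the benchmark. We show that the oracle variance can be reduced by an arbitrarily large factor, and we determine how far it can be reduced. Under the assumptions of Zhou and He, a corrected CANCOR estimate recovers the zeros of every direction and is at least as efficient as both the oracle and the unconstrained estimate. Under a further regularity condition, it attains the semiparametric efficiency bound. It continues to do so, with four moments and no linearity condition, whenever the number of variables is $p=o(n)$. This range is sharp: when $p$ is of order $n$ or larger, no estimate attains the bound in general.

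**1. Introduction.** Dimension reduction replaces a predictor $x\in\mathbb R^p$ by a few linear combinations that carry its information about a response $y$. It is usually motivated by the model

$$y=f(x^T\beta_1,\ldots,x^T\beta_K,\epsilon).\tag{1}$$

Sliced inverse regression [14] and its spline version CANCOR [10] estimate the directions most correlated with functions of $y$. These canonical directions are defined whether or not (1) holds. As in [26], they are our target, and we do not assume (1).

To make the directions interpretable, Zhou and He [26] combined an $L_1$ constraint with variable filtering and re-estimation. Their main result, Theorem 2 of [26], concerns fixed $p$. It states that no active variable is lost, that the nonzero coefficients have the CANCOR limit, and that the errors on the zero coefficients are stochastically no larger than those of CANCOR. The proof identifies the final estimate with CANCOR on the relevant variables.

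Consistent variable selection was later obtained in [1] for fixed $p$, in [23] for diverging $p$, and in [18] for exponentially large $p$. The closest result on limiting distributions is that of Chen, Zou and Cook [4], whose estimate is asymptotically equivalent to the oracle for fixed $p$. Minimax rates are given in [15, 20], and debiased inference for sparse canonical correlation analysis in [12].

Efficiency has been studied in other formulations. The estimate of Cook and Ni [5] is optimal within an inverse regression family with $p$ and the slices fixed. Ma and Zhu [16] attain the bound for the central subspace under (1). Xu et al. [24] obtain efficiency on the active set, after screening, in a single-index model with normal predictors and independent errors. To our knowledge, the efficiency bound for sparse canonical directions, and the dimensions in which it can be reached, have not been determined.

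Our starting point is that the oracle leaves three sources of information unused: the zeros within the active rows, the inactive variables, and part of the rank restriction on $E(x|y)$. Each supplies statistics with limit zero, which can cancel part of the oracle's error. Gaining efficiency from extra moment conditions is a classical idea [3, 6], and growing numbers of them are treated in [9, 17]. Here the conditions involve estimated eigenvectors, there are infinitely many for each of up to $o(n)$ variables, and the resulting scores may have only two moments.

Section 2 gives the setting and a filter that recovers all the zeros. Section 3 constructs the corrected estimate and states the main theorem. Section 4 shows that neither its variance nor the range $p=o(n)$ can be improved. Two examples are given in Section 5 and concluding remarks in Section 6. Proofs are in the Appendix.

## 2. Sparse canonical directions.

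2.1. *CANCOR and its residual.* Let $(X_t,Y_t)$, $t\le n$, be independent copies of $(x,y)\in\mathbb R^p\times[0,1]$, whose law $P$ may change with $n$. We write $P_n$ for a sample average, $\|\cdot\|$ for the Euclidean or operator norm, $|\cdot|_1$ and $|\cdot|_\infty$ for the usual vector norms, and $\|\cdot\|_j$ for the norm of $L^j(P)$. For matrices, $\langle T,U\rangle=\operatorname{tr}(T^TU)$, with norm $\|\cdot\|_F$.

Let $\mu=Ex$, $\Sigma=\operatorname{Cov}(x)$, $m(y)=E(x|y)-\mu$ and $M=E(mm^T)$. The rank $K\geq1$ of $M$ is fixed. The canonical directions $B=(\beta_1,\ldots,\beta_K)$ solve

$$MB=\Sigma B\Lambda,\qquad B^T\Sigma B=I,\qquad \Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_K),$$

with $\lambda_1>\cdots>\lambda_K>\lambda_{K+1}=0$ and the first nonzero entry of each $\beta_i$ positive. Put

$$A=\Sigma B,\qquad u=B^T(x-\mu),\qquad h(y)=E(u|y),\qquad e=x-\mu-Au.$$

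The residual $e$ has covariance $\Sigma_e=\Sigma-AA^T$. Since $M=A\Lambda A^T$, we have $m=Ah$, and

$$E(e|y)=0,\qquad E(eu^T)=0,\qquad B^Te=0,\qquad E(hh^T)=\Lambda.\tag{2}$$

The *pattern* is $\mathcal S=\{(j,i):B_{ji}\ne0\}$. Let $S$ be the set of nonzero rows of $B$, $s=|S|$, and $\beta_{\min}=\min_{\mathcal S}|B_{ji}|$.

CANCOR regresses $x$ on splines in $y$ of fixed order, here with $k$ equally spaced internal knots. It replaces $M$ by the sample covariance $\hat M$ of the fitted values and $\Sigma$ by the sample covariance $\hat\Sigma$. *CANCOR on $S'$* uses only the variables in $S'$ and sets the other rows to zero. The oracle is CANCOR on $S$.

2.2. *Variable filtering.* The filter below combines the Dantzig selector [2], used for dimension reduction in [25], with cumulative slicing [27]. Let $\eta_n=\{\log(pn)/n\}^{1/2}$, and let $\kappa_n$ be a threshold.

1. Estimate each entry of $\Sigma$ and of $\phi_l=\operatorname{Cov}(x,1\{y\le l/k\})$, $l\le k$, by a median of means. That is, pair the observations, form half the product of the within-pair differences, average over each of $\lceil24\log(pn)\rceil$ equal blocks, and take the median. Call the results $\breve\Sigma$ and $\breve\phi_l$.
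2. Let $\breve b_l$ minimize $|b|_1$ subject to $|\breve\Sigma b-\breve\phi_l|_\infty\le(\kappa_n\eta_n)^{1/2}$. Put $\hat S=\{j:\max_l|\breve b_{lj}|>\kappa_n\}$.
3. Run CANCOR on $\hat S$. Let $\hat K$ be the number of eigenvalues above $\kappa_n$. Let $\hat{\mathcal S}$ be the positions in the first $\hat K$ directions whose coefficients exceed $\kappa_n$ in absolute value.

All later direction estimates are signed to be positive at their first position in $\hat{\mathcal S}$.

2.3. *Selection consistency.* Constants in the following conditions do not depend on $n$.

$C_1$: The density of $y$ is bounded above and away from zero on $[0,1]$.

$C_2$: The eigenvalues of $\Sigma$ are bounded above and away from zero, and the gaps $\lambda_i-\lambda_{i+1}$, $i\le K$, are bounded away from zero.

$C_3$: $\omega(t):=\sup_n\sup_{\|v\|=1}E[\{v^T(x-\mu)\}^4\,1\{|v^T(x-\mu)|>t\}]\to0$ as $t\to\infty$.

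$C_4$: The function $h$ is Lipschitz.

$C_5$: $k^2/n\to0$ and $n/k^4\to0$.

$C_6$: $s\eta_n=o(\kappa_n)$ and $\kappa_n=o(\beta_{\min})$.

For a fixed law, $C_3$ says only that $E\|x\|^4<\infty$, and $C_6$ holds with $\kappa_n=n^{-1/4}$. The assumptions of Theorem 2 of [26] therefore imply $C_1$–$C_6$.

THEOREM 1. *Under $C_1$–$C_6$, $P(\hat K=K,\ \hat S=S,\ \hat{\mathcal S}=\mathcal S)\to1$.*

This preliminary result uses standard tools. Any other filter with the same property can be used in what follows.

## 3. Residual correction and final estimates.

3.1. *The target variance.* Consider $\theta=\langle T,B\rangle$, where $T$ is nonrandom, vanishes off $\mathcal S$, and has $\|T\|_F\le1$. A single nonzero coefficient is the main example. Define a $K\times K$ matrix $\xi$ by

$$\xi_{ii}=\frac{1-u_i^2}{2},\qquad \xi_{li}=\frac{h_lu_i+u_lh_i-h_lh_i-\lambda_iu_lu_i}{\lambda_i-\lambda_l}\quad(l\ne i).$$

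For $S'\supseteq S$, let $\Omega_{S'}$ be $\Sigma_{S'S'}^{-1}$ padded with zeros. By Lemma 1 in the Appendix, CANCOR on $S'$ has influence function

$$\Psi_{S'}=B\xi+\Omega_{S'}er^T,\qquad r=\Lambda^{-1}h-u.\tag{3}$$

Its asymptotic variance for $\theta$ is $V_{S'}=E\langle T,\Psi_{S'}\rangle^2$. We write $\Psi=\Psi_S$.

For a function $c:[0,1]\to\mathbb R^p$, let $G_c=E\{c(y)u^T\}=E(ch^T)$. When $Ec=0$ and $A^Tc=0$, and $W$ is a $K\times K$ matrix, put

$$\chi(W,c)=\langle W,\xi\rangle+e^T\{c(y)-G_cu\},\qquad \Theta(W,c)=AW+\Sigma G_c.$$

Let $\mathcal G(T)$ be the affine space of all $\chi(W,c)$ with $c$ bounded and $\Theta(W,c)=T$ on $\mathcal S$. The target variance is

$$V^*=\inf\{E\chi^2:\chi\in\mathcal G(T)\}.\tag{4}$$

Let $\psi^*$ be the element of least norm in the $L^2$ closure of $\mathcal G(T)$. It is linear in $T$.

3.2. *Corrected CANCOR.* We describe the method with $K$, $S$ and $\mathcal S$ standing for their estimates from Section 2. Let $\hat B$ be CANCOR on $S$, and let $\hat e$ be the least squares residual of all of $x$ on $(1,\hat B^Tx)$. For a matrix $N$ vanishing on $\mathcal S$ and a step function $c$, consider

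$$\hat\theta(N,c)=\langle T+N,\hat B\rangle+P_n\{c(y)^T\hat e\}.\tag{5}$$

By (2), both terms added to $\langle T,\hat B\rangle$ estimate zero. The influence function of (5) is

$$w_{N,c}=\langle T+N-\Sigma_eG_c,\Psi\rangle+e^T\{c(y)-Ec-G_cu\}.\tag{6}$$

We choose $(N,c)$ to make its variance small. Given an integer $L\ge1$ and $R\in[0,\infty]$, let $\mathcal V=\{v:\|v\|\le L,\ |v|_1\le R\}$. Let $\mathcal C$ consist of the pairs $(N,c)$ such that $N=0$ on $\mathcal S$, $\|N\|_F\le L$, and $c$ takes a constant value $v_l\in\mathcal V$ on each of $L$ equal subintervals of $[0,1]$. Let $H_\tau$ be Huber's loss, equal to $w^2$ for $|w|\le\tau$ and to $2\tau|w|-\tau^2$ otherwise.

Following the sample splitting idea of [19], divide the data into three equal parts.

1. On the first part, compute $\bar x$, $\hat B$, $\hat\Lambda$, $\hat u=\hat B^T(x-\bar x)$ and the spline regression $\hat h$ of $\hat u$ on $y$. With $Z_t=(X_{2t}-X_{2t-1})/\sqrt2$, let $\tilde\Sigma$ be the average of $Z_tZ_t^T1\{\|Z_t\|^2\le\tau p\}$. Obtain a function $\hat w_{N,c}(x,y)$ from (6) by substituting $(\bar x,\tilde\Sigma,\hat B,\hat\Lambda,\hat h,P_nc,P_nc\hat u^T)$ for $(\mu,\Sigma,B,\Lambda,h,Ec,G_c)$.
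2. On the second part, minimize $P_nH_\tau(\hat w_{N,c})$ over $\mathcal C$. This is a convex problem. Call a minimizer $(\hat N,\hat c)$ and the minimum $\hat V$.
3. On the third part, compute $\hat\theta(\hat N,\hat c)$, with $\hat B$ and $\hat e$ recomputed from that part.
4. Rotate the roles of the three parts, and let $\hat\theta$ be the average of the three estimates.

The final directions are obtained by doing this for each position in the pattern and putting zeros elsewhere.

3.3. *Asymptotic distribution.* The parameters $L,R,\tau$ depend on $n$. Let $m_n=(E|x-\mu|_\infty^4)^{1/4}$ and

$$d_n=\min\{p,\ sR^2m_n^2\log(2p)\},\qquad \rho_n=\frac{k^2}{n}+\frac n{k^4}+\frac{\tau^2(d_n+s^2)}{n}+\frac1\tau+\omega(\tau^{1/4}).$$

We require

$$\rho_n\to0,\qquad L=O\{\log(1/\rho_n)\}.\tag{7}$$

Condition $C_6$ implies $s^2=o(n)$. Hence, whenever $d_n=o(n)$, (7) holds with $\tau=\{n/(d_n+s^2)\}^{1/4}$ and some $L\to\infty$. If the linear forms in $C_3$ have a bounded moment of order above four, the term involving $\omega$ can be dropped. With exactly four moments, the permitted growth of $L$ depends on the tails.

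For efficiency with growing $p$ we use one more condition.

$C_7$: Uniformly over unit vectors $v$, $E[\{v^T(x-\mu)\}^j|y]$ is Lipschitz in $y$ for $j=2,3$ and bounded for $j=4$. Moreover, for some $c_0>0$, all $b$ and all symmetric $Q$,

$$\operatorname{Var}\{b^T(x-\mu)+(x-\mu)^TQ(x-\mu)\mid y\}\ge c_0(\|b\|^2+\|Q\|_F^2).$$

THEOREM 2. *Assume $C_1$–$C_6$ and (7).*

(i) *Let $\psi_n$ be the element of least $L^2$ norm in $\{w_{N,c}:(N,c)\in\mathcal C\}$, and let $V_n=E\psi_n^2$. Then*

$$\hat\theta-\theta=P_n\psi_n+o_P(n^{-1/2}),\qquad V_n\le V_S,\qquad \hat V-V_n\xrightarrow{P}0.$$

*If $\liminf V_n>0$, then $(n/\hat V)^{1/2}(\hat\theta-\theta)$ converges in distribution to $N(0,1)$.*

(ii) *If the law and $T$ are fixed, $R=\infty$ and $L\to\infty$, then*

$$\hat\theta-\theta=P_n\psi^*+o_P(n^{-1/2}),\qquad V_n-V^*\to0,\qquad V^*\le\min_{S'\supseteq S}V_{S'}.\tag{8}$$

(iii) *Let the law vary with $n$, and assume $C_7$ and $L\to\infty$. Then $\psi^*=\chi(W^*,c^*)$ with $c^*$ bounded, and (8) holds provided $R\ge\sup_y|c^*(y)|_1$. In particular, taking $R=\infty$ gives (8) whenever $p=o(n)$.*

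Theorem 1 and part (ii) strengthen both conclusions of Theorem 2 of [26] under its own assumptions. The zero coefficients are estimated exactly with probability tending to one. Since $\psi^*$ is linear in $T$, the nonzero coefficients are jointly asymptotically normal, with covariance matrix no larger than that of CANCOR on any set containing $S$.

Parts (i) and (iii) also allow $p$ far above $n$. For sub-Gaussian coordinates, $m_n^2=O(\log 2p)$, so $d_n=o(n)$ as soon as $sR^2\log^2(2p)=o(n)$.

**4. Lower bounds.** We first show that (4) is the efficiency bound, even when $K$ and the pattern are known.

THEOREM 3. *Fix $p$, $K$ and $\mathcal S$. Let $\mathcal P$ be the set of laws with this rank and pattern that satisfy $C_1$–$C_4$, and let $P\in\mathcal P$ satisfy $C_7$. There is a linear space of scores $q$, of paths in $\mathcal P$ through $P$ that are differentiable in quadratic mean, along which $\theta$ has derivative $E(q\psi^*)$. Its $L^2$ closure contains $\psi^*$.*

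Thus $\psi^*$ is the efficient influence function. By Theorems 25.20 and 25.21 of [21], the limit law of every regular estimate is a convolution of $N(0,V^*)$ with another law, and no estimate has local asymptotic minimax risk below that of $N(0,V^*)$ for a subconvex loss.

Next we show that $p=o(n)$ cannot be relaxed. Fix $\lambda,\sigma\in(0,1)$ and let $p=2p'+2$. Let $y$ be uniform and $g(y)=\sqrt2\cos2\pi y$. Let $\nu',\nu''\in\mathbb R^{p'}$ and $\epsilon_1,\epsilon_2$ be standard normal, independent of each other and of $y$. Put

$$\begin{aligned}\nu&=\nu'\cos6\pi y+\nu''\sin6\pi y,\\ z_2&=a_1g(y)+\alpha^T\nu+\sigma\epsilon_2,\\ z_1&=\sqrt\lambda\,g(y)+a_2z_2+\sqrt{1-\lambda}\,\epsilon_1.\end{aligned}\tag{9}$$

The predictor is $x=((z_1+z_2)/\sqrt2,\ (z_1-z_2)/\sqrt2,\ \nu',\ \nu'')$. The target is $\theta=(B_{11}-B_{21})/\sqrt2$, the coefficient of $z_2$ in $u$. Let $\mathcal P_n$ contain these laws with $|a_1|,|a_2|\le n^{-1/3}$ and $|\|\alpha\|^2+\sigma^2-1|\le n^{-1/4}$. Define the strictly increasing function

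$$V(\gamma)=1-\lambda+\frac{(1-\lambda)^2}{\lambda}\cdot\frac{\sigma^2(\gamma+1-\sigma^2)}{\gamma\sigma^2+1-\sigma^2},\qquad V(\infty)=\frac{1-\lambda}{\lambda}.$$

THEOREM 4. *For large $n$, the laws in $\mathcal P_n$ satisfy $C_1$–$C_4$ and $C_7$ with $K=1$ and $s=2$. Along any sequence of them, $\beta_{\min}\to1/\sqrt2$, $\limsup V^*\le V(0)$ and $V_S\to V(\infty)$. If $p'/n\to\gamma\in(0,\infty]$, then for all estimates $\tilde\theta$ and all $t>0$,*

$$\limsup_{n\to\infty}\inf_{P\in\mathcal P_n}P(\sqrt n|\tilde\theta-\theta|\le t)\le P\{|N(0,V(\gamma))|\le t\}.$$

Since $V(\gamma)>V(0)$, the bound can be attained throughout $C_1$–$C_7$ if and only if $p=o(n)$. When $p/n\to\infty$, no estimate improves on the oracle uniformly over $\mathcal P_n$, so the guarantee $V_n\le V_S$ is sharp there too. The proof uses a normal prior on the nuisance coefficients, a device familiar from [8]. A related cost of regression adjustment is computed in [22].

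**5. Examples.** In (9), the ratio $V(\infty)/V(0)=\{\lambda+\sigma^2(1-\lambda)\}^{-1}$ is unbounded, and the correction uses only inactive variables. We add two examples with $p=3$.

5.1. *The oracle can be worse than no selection.* Let $y$ be uniform, and let $g$ be Lipschitz with mean 0 and variance 1, vanishing on $[1/2,1]$. Let $\sigma^2(y)$ equal $\lambda$ for $y\le1/2$ and $2-\lambda$ otherwise. With $x_3,\epsilon_1,\epsilon_2$ standard normal and independent of each other and of $y$, put

$$z_1=\sqrt\lambda\,g(y)+\sqrt{1-\lambda}\,\epsilon_1,\qquad z_2=\{x_3+\sigma(y)\epsilon_2\}/\sqrt2.$$

Define $x_1,x_2$ and $\theta$ as in Section 4. Then $u=z_1$ and $S=\{1,2\}$. By (3), the oracle has influence function $z_2r$, and CANCOR on all variables has influence function $\sqrt2\sigma(y)\epsilon_2r$. Hence

$$V_S\ge\frac{1-\lambda}{2\lambda},\qquad V^*\le V_{\{1,2,3\}}=2\{(1-\lambda)^2+1-\lambda\}\le4.$$

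So the oracle property alone does not ensure an estimate as efficient as unconstrained CANCOR, whereas (8) does.

5.2. *Normal predictors.* Let $x\sim N(0,I_3)$, $\beta_1=(1,1,0)^T/\sqrt2$ and $\beta_2=(1,-1,1)^T/\sqrt3$. Given $x$, let $y$ have density

$$1+a_1\sin(u_1)\cos2\pi y+a_2\sin(u_2)\sin2\pi y,\qquad a_2=1/3<a_1<1/2.$$

Model (1) holds, $y$ is uniform and $\lambda_i=a_i^2\exp(-1)/2$. Take $\theta=B_{11}$. Both $\Psi_{11}$ and $\Psi_{31}$ contain the term $\xi_{21}/\sqrt3$, whose variance has order $(a_1-a_2)^{-2}$, and their other terms have bounded variance. As $B_{31}=0$, the difference $\Psi_{11}-\Psi_{31}$ is of the form (6). Thus $V_S\to\infty$ while $V^*$ stays bounded as $a_1\downarrow a_2$.

**6. Conclusion.** Re-estimation on the selected variables can be far from efficient. Correcting it with the discarded coefficients and residuals attains the efficiency bound in every dimension where that is possible in general, and is asymptotically no worse than the oracle beyond those dimensions.

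The results are asymptotic and require the nonzero coefficients to be detectable. Condition $C_6$ forces $s^3\log(pn)=o(n)$, and we do not claim that it is the weakest possible. Nor do we claim that $V(\gamma)$ is the exact minimax variance for $0<\gamma<\infty$.

## APPENDIX

We take $\mu=0$ and write $C$ for constants. Bounds for nonrandom arguments hold along every sequence of such arguments, so they may be applied conditionally on an independent sample.

We use the following facts about the B-spline vector $\pi(y)$ under $C_1$; see [7]. We have $\|\pi\|\le1$, the eigenvalues of $kE(\pi\pi^T)$ are bounded above and away from zero, and a Lipschitz function is uniformly within $C/k$ of a spline. In particular, splines satisfy $\|f\|_\infty\le Ck^{1/2}\|f\|_2$ and $\|f\|_4\le Ck^{1/4}\|f\|_2$.

Also, $E\|k(P_n-P)\pi\pi^T\|_F^2\le k^2/n$. Hence there is an event $\mathcal E$, determined by the responses and with probability tending to one, on which the empirical and population $L^2$ norms of splines are equivalent and the spline hat matrix $\Pi$ has diagonal entries at most $Ck/n$.

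LEMMA 1. *Assume $C_1$–$C_5$ and $s^2=o(n)$. With signs matched to $B$, CANCOR on $S$ satisfies $\|\hat B-B\|+\|\hat\Lambda-\Lambda\|=O_P(\sqrt{s/n})$, and its remaining eigenvalues are $O_P(s/\sqrt n)$. For nonrandom $U$ with $\|U\|_F\le1$,*

$$\langle U,\hat B-B\rangle=P_n\langle U,\Psi\rangle+O_P\{(s+k)/n+n^{-1/4}/k\}.$$

*The same holds with $S$ replaced by any $S'\supseteq S$ and $s$ by $|S'|$.*

PROOF. The subvector $x_{S'}$ has the same $u,h,\Lambda$, so we may work within it. Let $\mathbf M$ and $\mathbf E$ have rows $m(Y_t)^T$ and $\{X_t-m(Y_t)\}^T$. Put $\mathbf D=(I-\Pi)\mathbf M$ and $F=mx^T+xm^T-mm^T$. Then $EF=M$ and

$$\hat M=P_nF-n^{-1}(\mathbf D^T\mathbf D+\mathbf D^T\mathbf E+\mathbf E^T\mathbf D)+n^{-1}\mathbf E^T\Pi\mathbf E-\bar x\bar x^T.$$

Let $v,v'$ be nonrandom unit vectors. By $C_4$, $\|\mathbf D\|^2\le Cn/k^2$. By $C_3$, $E\max_t\operatorname{Var}(v^TX_t|Y_t)\le C\sqrt n$. Conditioning on the responses gives

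$$E(n^{-1}v'^T\mathbf D^T\mathbf Ev)^2\le Cn^{-1/2}k^{-2},\qquad E(n^{-1}v^T\mathbf E^T\Pi\mathbf Ev\,1_{\mathcal E})\le Ck/n.\tag{10}$$

Also $E(v^T\bar x)^2\le C/n$. A positive semidefinite $Z$ satisfies $(v'^TZv)^2\le(v'^TZv')(v^TZv)$, $\|Zv\|^2\le\operatorname{tr}(Z)\,v^TZv$ and $\|Z\|\le\operatorname{tr}Z$. With $\Delta_M=\hat M-M$, we obtain

$$v'^T\Delta_Mv=(P_n-P)v'^TFv+O_P(k/n+n^{-1/4}/k).\tag{11}$$

Summing the moment bounds over coordinates gives

$$\|\Delta_Mv\|=O_P(\sqrt{s/n}),\qquad\|\Delta_M\|=O_P(s/\sqrt n).\tag{12}$$

The same bounds hold for $\Delta_\Sigma=\hat\Sigma-\Sigma$, with $xx^T$ in place of $F$. By $C_2$, the leading eigenpairs are consistent, and Weyl's inequality bounds the remaining eigenvalues.

Fix $i$ and suppress it. Put $\delta=\hat\beta-\beta$ and $\Delta=\Delta_M-\lambda\Delta_\Sigma$. The sample equations are

$$\begin{aligned}(M-\lambda\Sigma)\delta-(\hat\lambda-\lambda)\Sigma\beta&=-\Delta\beta-\Delta\delta+(\hat\lambda-\lambda)(\Delta_\Sigma\beta+\hat\Sigma\delta),\\ 2\beta^T\Sigma\delta&=-\beta^T\Delta_\Sigma\beta-2\delta^T\Delta_\Sigma\beta-\delta^T\hat\Sigma\delta.\end{aligned}$$

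The left side is a nonrandom linear map of $(\delta,\hat\lambda-\lambda)$ with bounded inverse. Consistency and (12) give $\|\delta\|+|\hat\lambda-\lambda|=O_P(\sqrt{s/n})$.

For nonrandom unit $v$, $|v^T\Delta\delta|\le\|\Delta v\|\|\delta\|=O_P(s/n)$, and the other second-order terms have norm $O_P(s/n)$. Thus, up to $O_P(s/n)$ in any nonrandom unit direction, $\hat\beta_i-\beta_i$ equals

$$\Big\{\sum_{l\ne i}\frac{\beta_l\beta_l^T}{\lambda_i-\lambda_l}+\frac{\Sigma^{-1}-BB^T}{\lambda_i}\Big\}\Delta\beta_i-\frac12\beta_i\beta_i^T\Delta_\Sigma\beta_i.\tag{13}$$

Substituting (11) and $(F-\lambda_ixx^T)\beta_i=Ahu_i+xh_i-Ahh_i-\lambda_ixu_i$ gives (3). $\square$

PROOF OF THEOREM 1. The products in step 1 of the filter have bounded variance. By Chebyshev's inequality within blocks and Hoeffding's inequality across blocks, each median has error at most $C\eta_n$ outside an event of probability $(pn)^{-3}$. We work on the event that all these bounds hold.

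The vector $b_l=\Sigma^{-1}\phi_l=BE(h1\{y\le l/k\})$ is supported in $S$ and has $|b_l|_1\le C\sqrt s$. It is feasible in step 2 by $C_6$. Therefore $\delta=\breve b_l-b_l$ satisfies $|\delta|_1\le2\sqrt s\|\delta\|$, and

$$\delta^T\Sigma\delta\le2(\kappa_n\eta_n)^{1/2}|\delta|_1+C\eta_n|\delta|_1^2.$$

Since $s\eta_n\to0$, we get $\|\delta\|\le C(s\kappa_n\eta_n)^{1/2}=o(\kappa_n)$.

For $j\in S$, the function $B_{j\cdot}h/\|B_{j\cdot}\|$ has a bounded Lipschitz constant and second moment at least $\lambda_K$. It therefore has constant sign, and is bounded away from zero, on an interval of length bounded away from zero. Comparing the outermost grid points in that interval gives $\max_l|b_{lj}|\ge\beta_{\min}/C$. Thus $\hat S=S$. Lemma 1 and $C_6$ then give $\hat K=K$, $\hat{\mathcal S}=\mathcal S$ and the correct signs with probability tending to one. $\square$

Write $\tilde h=(1,h^T)^T$. Let $\bar{\mathcal G}(T)$ be defined as $\mathcal G(T)$, but with $c$ only square integrable.

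LEMMA 2. *Assume $C_1$–$C_4$.*

(a) *For $S'\supseteq S$ and any $U$, $\langle U,\Psi_{S'}\rangle=\chi(W,c)$ for a pair with $c$ bounded and $\Theta(W,c)=U$ on the rows in $S'$.*

(b) *$\mathcal G(T)=\{w_{N,c}:N=0\text{ on }\mathcal S,\ c\text{ bounded}\}$.*

(c) *Under $C_7$,*

$$C^{-1}(\|W\|_F^2+E\|c\|^2)\le E\chi(W,c)^2\le C(\|W\|_F^2+E\|c\|^2).\tag{14}$$

*Moreover, $\psi^*=\chi(W^*,c^*)$ has least norm in $\bar{\mathcal G}(T)$, and $\|W^*\|$, $\sup_y\|c^*(y)\|$ and the Lipschitz constant of $c^*$ are at most $C$.*

PROOF. (a) Take $W=B^TU$ and $c=G\Lambda^{-1}h$, where $G=(\Omega_{S'}-BB^T)U$. Since $\Omega_{S'}A=B$, we have $A^TG=0$. By (2), $G_c=G$ and $e^TG=e^T\Omega_{S'}U$, which gives the identity. Finally, $\Theta(W,c)=\Sigma\Omega_{S'}U$.

(b) Note that $A^T\Psi=\xi$. If $\chi(W,c)\in\mathcal G(T)$, it therefore equals $w_{N,c}$ with $N=\Theta(W,c)-T$.

Conversely, replacing $c$ by $(I-BA^T)(c-Ec)$ leaves (6) unchanged, because $e^TB=0$ and $\Sigma_eB=0$. After this replacement,

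$$w_{N,c}=\langle T+N-\Sigma G_c,\Psi\rangle+\chi(0,c).$$

By (a), the right side is a $\chi$ whose $\Theta$ equals $T+N$ on the rows in $S$.

(c) The upper bound follows from $C_3$ and the boundedness of $E(ee^T|y)$.

For the lower bound, define symmetric matrices $\Gamma_1,\Gamma_2$ with off-diagonal entries

$$\frac{W_{li}-W_{il}}{\lambda_i-\lambda_l}\qquad\text{and}\qquad\frac{\lambda_iW_{li}-\lambda_lW_{il}}{\lambda_i-\lambda_l},$$

and diagonal entries $0$ and $W_{ii}$, respectively. Then $W=\Gamma_2-\Lambda\Gamma_1$. Up to a function of $y$, $\chi(W,c)=b(y)^Tx+x^TQx$, where

$$b=c+B\Gamma_1h,\qquad Q=-\tfrac12(G_cB^T+BG_c^T+B\Gamma_2B^T).$$

We recover $c=(I-BA^T)b$, $\Gamma_1h=A^Tb$ and $\Gamma_2=-2A^TQA$. Since $E\|\Gamma_1h\|^2\ge\lambda_K\|\Gamma_1\|_F^2$, the lower bound follows from $C_7$.

By (14), $\bar{\mathcal G}(T)$ is closed. It has an element $\psi=\chi(W^*,c^*)$ of least norm. As $E\psi^2\le V_S\le C$, both $\|W^*\|$ and $E\|c^*\|^2$ are bounded.

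If $d$ is square integrable and $E(d\tilde h^T)=0$, then $d^Te=\chi(0,(I-BA^T)d)$ lies in $\bar{\mathcal G}(0)$, and so is orthogonal to $\psi$. Hence $E(\psi e|y)=\Xi\tilde h$, where $\Xi=E(\psi e\tilde h^T)\{E(\tilde h\tilde h^T)\}^{-1}$ has bounded norm. That is,

$$E(ee^T|y)c^*(y)=\Xi\tilde h(y)-E[e\{\langle W^*,\xi\rangle-e^TG_{c^*}u\}\mid y].$$

By $C_4$, $C_7$ and polarization, the right side is bounded and Lipschitz in Euclidean norm, and $E(ee^T|y)$ is bounded and Lipschitz in operator norm. On $\{v:A^Tv=0\}$, where $c^*$ takes its values, $v^TE(ee^T|y)v=\operatorname{Var}(v^Tx|y)\ge c_0\|v\|^2$. Projecting onto this subspace and inverting shows that $c^*$ is bounded and Lipschitz. Thus $\psi\in\mathcal G(T)$ and $\psi=\psi^*$. $\square$

PROOF OF THEOREM 2. By Theorem 1, it suffices to study the procedure run with the true pattern. Call a quantity *small* if it is $O_P(\rho_n^a)$ for some $a>0$, and *moderate* if it is at most $CL^C$. By (7), a moderate multiple of a small quantity is small.

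Let $1_l$ be the indicator of the $l$th subinterval, $g_l=E(1_lu)$ and $f_l=1_l-E1_l-g_l^Tu$. For $(N,c)\in\mathcal C$,

$$G_c=\sum_lv_lg_l^T,\qquad w_{N,c}=\langle U,\Psi\rangle+\sum_lf_lv_l^Te,\qquad U=T+N-\Sigma_eG_c.\tag{15}$$

Here $\|U\|_F$ is moderate, only the rows of $U$ in $S$ matter, and $Ew_{N,c}=0$.

*Step 1: a fixed correction.* We show that, for nonrandom $(N,c)\in\mathcal C$,

$$\sqrt n\{\hat\theta(N,c)-\theta-P_nw_{N,c}\}\quad\text{is small.}\tag{16}$$

Let $\delta=\hat B-B$ and $\tilde u=\hat B^Tx$, whose sample covariance is $I$. The term $P_n(1_lv_l^T\hat e)$ is the sample partial covariance of $1_l$ and $v_l^Tx$ given $\tilde u$. It is unchanged when affine functions of $\tilde u$ are subtracted from the two variables. With $f^\circ=f_l-g_l^T\delta^Tx$ and $e^\circ=v_l^Te-v_l^TA\delta^Tx$, it therefore equals

$$P_n(f^\circ e^\circ)-P_nf^\circ\,P_ne^\circ-\widehat{\operatorname{Cov}}(f^\circ,\tilde u)\widehat{\operatorname{Cov}}(\tilde u,e^\circ).$$

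Both $f_l$ and $v_l^Te$ have mean zero and are uncorrelated with $u$. By Lemma 1, the last two products are $O_P(s/n)$ up to a moderate factor.

Next, $E(xf_l)=Ag_l-Ag_l=0$ and $E(xe^Tv_l)=\Sigma_ev_l$. The sample versions of their $S$-coordinates have errors $O_P(\sqrt{s/n})$, again up to a moderate factor. Hence, with the same remainder,

$$P_n(f^\circ e^\circ)=P_n(f_lv_l^Te)-\langle\Sigma_ev_lg_l^T,\delta\rangle.$$

The random factors depending on $l$ are sample means bounded through their second moments, so summing over $l$ costs only a power of $L$. Applying Lemma 1 to $U$ proves (16).

*Step 2: the estimated influence functions.* Let $\zeta_t$ be independent random signs. For any variable $Z$,

$$E\sup_{v\in\mathcal V}|P_n\zeta Zv^Tx|^2\le\frac{C\|Z\|_4^2}{n}\min\{L^2p,\ R^2m_n^2\log(2p)\}.\tag{17}$$

The first bound uses $\|v\|\le L$. The second uses $|v|_1\le R$ and the sub-Gaussian maximal inequality, conditionally on the data. By symmetrization, $\sup_{\mathcal V}|v^T\bar x|$ is small.

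We claim that $\sup_{\mathcal V}\|(\tilde\Sigma-\Sigma)_{S\cdot}v\|$ is small too. The bias satisfies

$$\|E\tilde\Sigma-\Sigma\|\le CP(\|Z_1\|^2>\tau p)^{1/2}\le C/\tau.$$

If $d_n<p$, symmetrize and apply the second bound of (17) to the trimmed differences, for each of the $s$ rows. This proves the claim in that case.

If $d_n=p$, let $Z_t$ now denote the trimmed differences, and put $J=\sum_t\zeta_tZ_tZ_{t,S}^T$. The terms of $J^TJ$ with equal indices sum to $\sum_t\|Z_t\|^2Z_{t,S}Z_{t,S}^T$, whose expected norm is at most $C\tau p(n+s\sqrt n)$. The sum of the other terms has expected squared Frobenius norm at most

$$2n^2\operatorname{tr}\big[\{E(\|Z_{1,S}\|^2Z_1Z_1^T)\}^2\big]\le Cn^2ps^2.$$

Symmetrization gives $E\|(\tilde\Sigma-E\tilde\Sigma)_{S\cdot}\|^2\le C(\tau p+s\sqrt p)/n$, and the claim follows.

By second moment bounds and Lemma 1, the errors in $\bar x_S$, $\tilde\Sigma_{SS}$, $\hat B$, $\hat\Lambda$ and the estimates of all $E1_l$ and $g_l$ are small. Let $h_k$ be a spline within $C/k$ of $h$. By (10) and Lemma 1, $\hat h-h_k$ has empirical norm $O_P(\sqrt{k/n}+1/k+\sqrt{s/n})$. The spline norm inequalities then give $\|\hat h-h\|_4=O_P(n^{-1/8})$.

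It follows that $\|(\hat U-U)_{S\cdot}\|_F$ is small uniformly over $\mathcal C$. The plug-in errors of $u$, $h$, $r$, $f_l$ and $v^Te$ are small in $L^4(P)$, uniformly over $l$, over $v\in\mathcal V$ and over unit $v$ supported in $S$. Each term of (15) is a product of two such factors, so

$$\sup_{\mathcal C}\|\hat w_{N,c}-w_{N,c}\|_2\quad\text{is small.}\tag{18}$$

*Step 3: the criterion.* Condition on the first part, and suppose that the errors of Step 2 are at most one. Expand $\hat w_{N,c}$ as

$$\langle\hat U,\hat\Psi\rangle+\sum_l\hat f_lv_l^Tx-\sum_l\hat f_l(v_l^T\bar x+v_l^T\tilde\Sigma\hat B\hat u).$$

For the first term we use $E\|\hat\Psi\|_F^2\le Cs$, and for the second we use (17). The third is a combination, with moderate coefficients, of $O(L)$ fixed functions with bounded second moments. Hence $E\sup_{\mathcal C}|P_n\zeta\hat w_{N,c}|$ is at most a moderate multiple of $\{(s+d_n)/n\}^{1/2}$.

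The loss $H_\tau$ is $2\tau$-Lipschitz and vanishes at zero. The symmetrization and contraction inequalities [13] give

$$E\sup_{\mathcal C}|(P_n-P)H_\tau(\hat w_{N,c})|\le C\tau E\sup_{\mathcal C}|P_n\zeta\hat w_{N,c}|,$$

which is small. Since $|H_\tau(a)-H_\tau(b)|\le|a-b|(|a|+|b|)$, (18) lets us replace $PH_\tau(\hat w_{N,c})$ by $PH_\tau(w_{N,c})$.

By (15) and the boundedness of $h$, there is a moderate integer $L_*$ such that each $w=w_{N,c}$ satisfies $|w|\le L_*\max(1,\ell_1^2,\ldots,\ell_{L_*}^2)$ for some unit linear forms $\ell_j$ in $x$. Eventually $L_*^2\le\tau$, and then

$$0\le Ew^2-EH_\tau(w)\le E(w^21\{|w|>\tau\})\le L_*^3\,\omega(\tau^{1/4})\to0.\tag{19}$$

We conclude that

$$\sup_{\mathcal C}|P_nH_\tau(\hat w_{N,c})-Ew_{N,c}^2|=o_P(1).\tag{20}$$

*Step 4: the three assertions.* By (20), $\hat V=V_n+o_P(1)$. The set $\{w_{N,c}:(N,c)\in\mathcal C\}$ is compact and convex, so

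$$\|w_{\hat N,\hat c}-\psi_n\|_2^2\le\|w_{\hat N,\hat c}\|_2^2-V_n=o_P(1).$$

Condition on the first two parts. By (16) and Chebyshev's inequality, the estimate from the third part is $\theta+P_n\psi_n+o_P(n^{-1/2})$, with the average taken over that part. Averaging the three rotations gives the expansion in (i). Since $(0,0)\in\mathcal C$, we have $V_n\le V_S$. Lindeberg's condition follows from (19) and $\tau=o(\sqrt n)$.

Lemma 2(a) gives $V^*\le V_{S'}$, and Lemma 2(b) gives $\|\psi_n-\psi^*\|_2^2=V_n-V^*$. It remains to show that this difference tends to zero.

In (ii), take any $w_{N,c}\in\mathcal G(T)$ with $c$ bounded. The averages $c_L$ of $c$ over the $L$ subintervals converge to $c$ in $L^4$, so $w_{N,c_L}\to w_{N,c}$ in $L^2$. Eventually $(N,c_L)\in\mathcal C$, whence $\limsup V_n\le V^*$.

In (iii), $\psi^*=w_{N^*,c^*}$, where $N^*=\Theta(W^*,c^*)-T$ has bounded norm. Let $c_L$ take the values of $c^*$ at the midpoints of the subintervals. By Lemma 2(c), $(N^*,c_L)\in\mathcal C$ eventually. By Lemma 2(c) and $C_7$, $\|w_{N^*,c_L}-\psi^*\|_2\le C/L$. $\square$

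PROOF OF THEOREM 3. We use Lyusternik's theorem [11]: if $\Phi$ is a continuously differentiable map between Banach spaces, $\Phi(0)=0$ and its derivative $\dot\Phi$ at zero is onto, then each $q\in\ker\dot\Phi$ admits $q_t=tq+o(t)$ with $\Phi(q_t)=0$.

Let $\tilde x=(1,x^T)^T$. Let $\mathcal X$ be the Banach space of bounded $q(x,y)$ with $Eq=0$ and $E(q\tilde x|y)$ Lipschitz, normed by the sum of the supremum and Lipschitz norms. By $C_7$, for a large constant $a$, the matrix $J(y)=E(\tilde x\tilde x^T1\{\|x\|\le a\}|y)$ is uniformly positive definite. The operator

$$\mathcal Rd=d(y)^TJ(y)^{-1}\tilde x\,1\{\|x\|\le a\}$$

satisfies $E(\tilde x\,\mathcal Rd|y)=d$ and $|\mathcal Rd|\le C\|d(y)\|$.

The space $\mathcal X$ is dense in the mean-zero subspace $L_0^2$ of $L^2(P)$. Indeed, for bounded mean-zero $q$, approximate $d=E(q\tilde x|y)$ in $L^2$ by a Lipschitz $d'$ whose first component has mean zero, and take $q+\mathcal R(d'-d)$.

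For $q\in\mathcal X$ near zero, let $E_q$ denote expectation under $(1+q)P$. Keep $u$ and $e$ as the functions of $x$ defined under $P$. The map $q\mapsto E_q(x|y)=\{m+E(qx|y)\}/\{1+E(q|y)\}$ is continuously differentiable into the Lipschitz functions. The leading $K$ canonical directions $B(q)$ are therefore continuously differentiable too. By (13), their derivative at zero is $E(q\Psi_{\rm all})$, where $\Psi_{\rm all}$ is (3) for all $p$ variables.

Put $a_q=E_q(e|y)$ and $\tilde h_q=(1,E_q(u|y)^T)^T$. Define

$$\Phi_1(q)=a_q-E(a_q\tilde h^T)\{E(\tilde h_q\tilde h^T)\}^{-1}\tilde h_q,\qquad \Phi_2(q)=(B(q)_{ji})_{(j,i)\notin\mathcal S}.$$

The map $\Phi_1$ takes values in the Banach space $\mathcal Y$ of Lipschitz $d$ with $B^Td=0$ and $E(d\tilde h^T)=0$. If $\Phi_1(q)=0$, then $E_q(x|y)$ is an affine function of $E_q(u|y)$, so the rank is at most $K$. By continuity, zeros of $\Phi=(\Phi_1,\Phi_2)$ near the origin give laws in $\mathcal P$.

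The derivative $\dot\Phi_1q$ is the residual of $E(qe|y)$ after projection on $\tilde h$. It is continuous for the $L^2$ norms and has the right inverse $d\mapsto\mathcal R(0,d)$. Correcting approximations from $\mathcal X$ with this right inverse shows that $\ker\dot\Phi_1$ is dense in the orthogonal complement, within $L_0^2$, of

$$\mathcal H=\{d(y)^Te:E\|d\|^2<\infty,\ E(d\tilde h^T)=0\}.$$

The space $\mathcal H$ is closed by (14).

Suppose that $\dot\Phi_2$ restricted to $\ker\dot\Phi_1$ were not onto. Then $\langle N,\Psi_{\rm all}\rangle\in\mathcal H$ for some $N\ne0$ vanishing on $\mathcal S$. Elements of $\mathcal H$ have $\Theta=0$, so Lemma 2(a) would give a pair with $\chi(W,c)=0$ and $\Theta(W,c)=N$. This contradicts (14). Hence $\dot\Phi$ is onto. A further, finite-dimensional correction shows that $\ker\dot\Phi$ is dense in the orthogonal complement of

$$\mathcal H+\{\langle N,\Psi_{\rm all}\rangle:N=0\text{ on }\mathcal S\}.$$

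This space equals $\bar{\mathcal G}(0)$, by Lemma 2(a) and the identity

$$\chi(W,c)=\langle\Theta(W,c),\Psi_{\rm all}\rangle+(c-G_c\Lambda^{-1}h)^Te.$$

For $q\in\ker\dot\Phi$, Lyusternik's theorem gives a path $(1+q_t)P$ in $\mathcal P$. It has score $q$, since $q_t/t\to q$ uniformly. Along it, $\theta$ has derivative $E(q\langle T,\Psi_{\rm all}\rangle)=E(q\psi^*)$, because the two functions differ by an element of $\bar{\mathcal G}(0)$. Finally, $\psi^*\perp\bar{\mathcal G}(0)$ by Lemma 2(c), so $\psi^*$ lies in the closure of $\ker\dot\Phi$. $\square$

PROOF OF THEOREM 4. The vectors $\nu',\nu''$ are independent of $y$ and uncorrelated with $z_1,z_2$. Also, $(z_1-a_2z_2,z_2)$ equals $(\sqrt\lambda,a_1)g(y)$ plus noise with covariance $\operatorname{diag}(1-\lambda,\sigma^2+\|\alpha\|^2)$. Hence $K=1$ and

$$u=\{1+O(a_1^2)\}\Big[z_1+\Big\{\frac{(1-\lambda)a_1}{\sqrt\lambda(\sigma^2+\|\alpha\|^2)}-a_2\Big\}z_2\Big].$$

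Conditions $C_1$–$C_4$ and the assertions on $s$ and $\beta_{\min}$ follow. Uniformly over $\mathcal P_n$,

$$\theta=\theta_0+o(n^{-1/2}),\qquad\theta_0=(1-\lambda)\lambda^{-1/2}a_1-a_2.\tag{21}$$

Given $y$, $x$ is normal with bounded Lipschitz mean $m$. Its covariance $D(y)$ is Lipschitz in operator norm and has eigenvalues bounded above and away from zero. Thus $C_7$ follows from

$$\operatorname{Var}(b^Tx+x^TQx|y)=(b+2Qm)^TD(b+2Qm)+2\operatorname{tr}(QDQD).$$

Up to $o(1)$ in $L^2$,

$$\langle T,\Psi\rangle=(\alpha^T\nu+\sigma\epsilon_2)\{(1-\lambda)\lambda^{-1/2}g-\sqrt{1-\lambda}\,\epsilon_1\},$$

so $V_S\to V(\infty)$. Choose $c$ with $c(y)^Tx=-(1-\lambda)\lambda^{-1/2}g(y)\alpha^T\nu$. Then $A^Tc=0$, and trigonometric orthogonality gives $Ec=0$ and $G_c=0$. Therefore $w_{0,c}=\langle T,\Psi\rangle+c^Tx$, whose variance tends to $V(0)$. This proves $\limsup V^*\le V(0)$.

For the lower bound, take independent priors $a_1,a_2\sim N(0,n^{-3/4})$ and $\alpha\sim N(0,(1-\sigma^2)I/p')$. The prior mass of $\mathcal P_n$ tends to one. The likelihood in (9) factors into two normal linear models. Hence $a_1$ and $a_2$ are independent and normal given the data, with respective precisions

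$$n^{3/4}+\mathbf g^T\mathbf H\mathbf g,\qquad n^{3/4}+\frac{nP_nz_2^2}{1-\lambda}.$$

Here $\mathbf g=(g(Y_t))_t$, $\mathbf H=\{\sigma^2I+(1-\sigma^2)\mathbf W\}^{-1}$ and $\mathbf W=(\nu_t^T\nu_{t'}/p')_{t,t'}$. We have $P_nz_2^2\to1$ in probability.

The $\nu_t$ are independent standard normal vectors, independent of the responses. Since $\|\mathbf H\|\le\sigma^{-2}$, the conditional variance of $n^{-1}\mathbf g^T\mathbf H\mathbf g$ given $\mathbf H$ is $O(1/n)$. Its conditional mean is $n^{-1}\operatorname{tr}\mathbf H$.

Let $\mu_j=n^{-1}\operatorname{tr}\mathbf W^j$. Then $\mu_1\to1$ and $\mu_2\to1+1/\gamma$ in probability. For the second limit, the diagonal entries contribute $1+o_P(1)$. The others contribute $(n-1)/p'$ times a $U$-statistic whose kernel $(\nu_1^T\nu_2)^2/p'$ has mean one and bounded variance.

Let $\ell_t$ be the eigenvalues of $\mathbf W$. By the Cauchy–Schwarz inequality,

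$$\frac{\sigma^2}{n}\operatorname{tr}\mathbf H=1-\frac1n\sum_t\frac{(1-\sigma^2)\ell_t}{\sigma^2+(1-\sigma^2)\ell_t}\le1-\frac{(1-\sigma^2)\mu_1^2}{\sigma^2\mu_1+(1-\sigma^2)\mu_2}\xrightarrow{P}\frac{\gamma\sigma^2+1-\sigma^2}{\gamma+1-\sigma^2},$$

where the limit is $\sigma^2$ if $\gamma=\infty$. The posterior law of $\sqrt n\theta_0$ is therefore normal with variance at least $V(\gamma)-o_P(1)$.

Under that law, any interval of length $2t$ has probability at most $P\{|N(0,V(\gamma))|\le t\}+o_P(1)$. Averaging over the data, restricting the prior to $\mathcal P_n$ and using (21) completes the proof. $\square$
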